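\documentclass[10pt]{article}
\usepackage[textwidth=5.3in,textheight=8.4in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{paralist}
\usepackage{titlesec}
\titleformat{\section}[hang]{\scshape\filcenter}{\thesection. }{0pt}{}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\Gl}{\mathbf{Gl}}
\newcommand{\JB}{\mathbb{J}(B)}
\newcommand{\LB}{\mathbb{L}(B)}
\newcommand{\GB}{\mathbb{G}(B)}
\newcommand{\NB}{\mathcal{N}(B)}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\VV}{\mathcal{V}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of the density of diagonalizable structured matrices
for nondegenerate Hermitian and skew-Hermitian forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $B=\pm B^H\in\Gl_n(\CC)$. De la Cruz and Saltenberger proved that each
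$B$-selfadjoint, $B$-skewadjoint, $B$-unitary or $B$-normal complex matrix is a
limit of diagonalizable matrices of the same kind. We give a short,
self-contained proof that uses no structured canonical form, no normalization
of $B$ and no norm estimate. In all four classes it yields approximants with
$n$ distinct eigenvalues.
\end{abstract}

\section{Introduction}
\label{s:intro}

Fix a matrix $B\in\Gl_n(\CC)$ with $B=B^H$ or $B=-B^H$, and equip $\CC^n$ with
the (indefinite) scalar product $[x,y]_B=x^HBy$. With respect to this product,
$A\in\MM_n(\CC)$ has the adjoint $A^\star:=B^{-1}A^HB$. The adjoint singles out
four sets of matrices:
\begin{enumerate}[(a)]
\item the set $\JB$ of $B$-selfadjoint matrices, given by $A^\star=A$;
\item the set $\LB$ of $B$-skewadjoint matrices, given by $A^\star=-A$;
\item the set $\GB$ of $B$-unitary matrices, given by $A^\star A=I_n$;
\item the set $\NB$ of $B$-normal matrices, given by $A^\star A=AA^\star$.
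\end{enumerate}
We refer to \cite{GLR} for their theory and applications.

For $B=I_n$, the spectral theorem says that all these matrices are
diagonalizable. For indefinite $B$ this fails already in dimension two: the
Jordan block $\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$ is
$B$-selfadjoint for
$B=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. De la Cruz and
Saltenberger \cite{CS} showed that an arbitrarily small structured perturbation
always restores diagonalizability. The purpose of this note is a simpler proof
of their theorem, in the following form.
\begin{quote}
\textbf{Main result.} If $B=\pm B^H\in\Gl_n(\CC)$, then in each of $\JB$,
$\LB$, $\GB$ and $\NB$ the matrices with $n$ distinct eigenvalues form a dense
subset. In particular, so do the diagonalizable matrices.
\end{quote}
For the first three sets, the assertion on distinct eigenvalues is also in
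\cite{CS}. For $\NB$, the same authors obtained it in \cite{CS2} for the
perplectic and symplectic scalar products, by combining \cite{CS} with further
canonical forms.

The difficult case is $\NB$. A $B$-normal matrix has the form $S+iK$ with
commuting $S,K\in\JB$. As in \cite{CS}, we first move $S$ to a nonderogatory
matrix that still commutes with $K$, and then use that all matrices commuting
with a nonderogatory matrix are polynomials in it. For commuting pairs without
structure, this is the plan of Guralnick's proof \cite{Gur} of a theorem of
Motzkin and Taussky \cite{MT}. Most of the work in \cite{CS} goes into
preserving the structure along the way. Two observations make that work
unnecessary.
\begin{enumerate}[(1)]
\item \emph{The auxiliary matrices need not be $B$-selfadjoint.} In \cite{CS},
$S$ is moved in the direction of a nonderogatory $B$-selfadjoint matrix
commuting with $K$. That matrix is built from the canonical form of the pair
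$(K,B)$, see \cite[Thm.\,5.1.1]{GLR}. We move $S$ along a parabola that is
$B$-selfadjoint for real parameters and meets an unstructured matrix at the
parameter $i$ (Lemma~\ref{lem:parabola}). The ordinary Jordan form then
suffices. The same lemma settles $\JB$ and $\LB$ without the inertia theorem.
\item \emph{The whole matrix $S+iK$ can be written as one polynomial.} In
\cite{CS}, $K$ is written as a polynomial in the perturbed $S$, and its
selfadjointness is repaired after a second perturbation. The repair rests on a
best approximation lemma for unitary $B$, so general $B$ has to be reduced to
that case \cite[Lem.\,3, Thms.\,7--9]{CS}. But every complex polynomial in a
$B$-selfadjoint matrix is $B$-normal, so for $S+iK$ there is nothing to repair.
\end{enumerate}
The facts behind these observations are known; our contribution is their use
in this proof. Lemma~\ref{lem:parabola} is an elementary version of the Zariski
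density of a real vector space in its complexification. For distinct
eigenvalues in subspaces of matrices, see also Hartfiel \cite{Har}. Polynomials
in $B$-selfadjoint matrices were studied as a class of $B$-normal matrices by
Mehl and Rodman \cite{MR}. For $\GB$ we use the Cayley transform, as is done in
\cite{CS}.

Section~\ref{s:basics} contains the two lemmas we need, and
Section~\ref{s:density} derives the main result from them.
Section~\ref{s:conclusions} is a brief summary.

\section{Preliminaries and two Lemmas}
\label{s:basics}

Limits refer to the usual topology of $\MM_n(\CC)$. We write $\DD$ for the set
of matrices in $\MM_n(\CC)$ with $n$ distinct eigenvalues, all of which are
diagonalizable. A \emph{polynomial function} on $\MM_n(\CC)$ is a complex
polynomial in the $n^2$ entries; their conjugates are not allowed.

For $A,C\in\MM_n(\CC)$ and $\alpha\in\CC$ we have
\begin{equation}\label{equ:rules}
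(\alpha A+C)^\star=\overline{\alpha}A^\star+C^\star,\qquad
(AC)^\star=C^\star A^\star,\qquad (A^\star)^\star=A.
\end{equation}
The last rule holds for both signs in $B=\pm B^H$, because
$(A^\star)^\star=(B^{-1}B^H)A(B^{-1}B^H)^{-1}$. Hence every matrix decomposes as
\begin{equation}\label{equ:parts}
A=\frac{A+A^\star}{2}+i\,\frac{A-A^\star}{2i},
\end{equation}
where both fractions are $B$-selfadjoint.

In the first lemma, note that $X$ is not assumed to be $B$-selfadjoint.

\begin{lemma}\label{lem:parabola}
Let $B=\pm B^H\in\Gl_n(\CC)$ and let $\VV\subseteq\MM_n(\CC)$ be a complex
subspace closed under $^\star$. Let $p$ be a polynomial function with
$p(X)\neq0$ for some $X\in\VV$. Then every $S\in\VV\cap\JB$ is a limit of
matrices $S'\in\VV\cap\JB$ with $p(S')\neq0$.
\end{lemma}

\begin{proof}
By \eqref{equ:parts}, $X=E+iF$ with $E,F\in\VV\cap\JB$. Put
$$ S(t):=S+tF+t^2(S-E),\qquad t\in\CC. $$
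Then $S(0)=S$, $S(i)=X$, and $S(t)\in\VV\cap\JB$ for real $t$. The polynomial
$t\mapsto p(S(t))$ does not vanish at $i$, so it has finitely many roots. Let
$t\to0$ through real numbers that are not roots.
\end{proof}

The second lemma is classical and does not involve $B$. A vector $v\in\CC^n$ is
\emph{cyclic} for $A\in\MM_n(\CC)$ if $v,Av,\ldots,A^{n-1}v$ is a basis of
$\CC^n$.\footnote{The matrices with a cyclic vector are the nonderogatory ones,
called 1-regular in \cite{CS}.}

\begin{lemma}\label{lem:cyclic}
Let $K,A\in\MM_n(\CC)$.
\begin{enumerate}[(a)]
\item $K$ commutes with some matrix $X$ that has a cyclic vector.
\item If $A$ has a cyclic vector, then every matrix $C$ commuting with $A$
equals $f(A)$ for some $f\in\CC[x]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The claim is invariant under similarity, so let
$K=J_{n_1}(\mu_1)\oplus\cdots\oplus J_{n_r}(\mu_r)$ be a direct sum of upper
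triangular Jordan blocks. It commutes with
$X:=J_{n_1}(1)\oplus\cdots\oplus J_{n_r}(r)$, since corresponding blocks differ
by scalar matrices. Let $v$ have a one in the last position of each block and
zeros elsewhere. For $g\in\CC[x]$, the entries of $g(X)v$ are the numbers
$g^{(\ell)}(j)/\ell!$ with $1\le j\le r$ and $0\le\ell<n_j$. If they all vanish,
then $g$ has at least $n$ roots counted with multiplicity, so $g=0$ or
$\deg g\geq n$. Thus $v$ is cyclic for $X$.

(b) Let $v$ be cyclic for $A$ and choose $f$ with $Cv=f(A)v$. Then
$CA^jv=A^jCv=f(A)A^jv$ for all $j\geq0$, so $C$ and $f(A)$ agree on a basis.
\end{proof}

\section{Density in the four Classes}
\label{s:density}

The main result is the union of Theorems~\ref{thm:JL}, \ref{thm:G} and
\ref{thm:N} below.

\subsection{The sets $\JB$ and $\LB$}

\begin{theorem}\label{thm:JL}
Let $B=\pm B^H\in\Gl_n(\CC)$. Then $\DD\cap\JB$ is dense in $\JB$, and
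$\DD\cap\LB$ is dense in $\LB$.
\end{theorem}

\begin{proof}
The discriminant $p(A)$ of the characteristic polynomial of $A$ is a polynomial
function that is nonzero exactly on $\DD$.\footnote{If
$\lambda_1,\ldots,\lambda_n$ are the eigenvalues of $A$, multiplying their
Vandermonde matrix by its transpose gives
$p(A)=\prod_{j<k}(\lambda_j-\lambda_k)^2=\det[\tr A^{j+k}]_{j,k=0}^{n-1}$.}
Lemma~\ref{lem:parabola} with $\VV=\MM_n(\CC)$ and $X=\diag(1,\ldots,n)$ gives
the first claim. The second follows because $\LB=i\,\JB$ and $i\DD=\DD$.
\end{proof}

\subsection{The set $\GB$}

\begin{theorem}\label{thm:G}
Let $B=\pm B^H\in\Gl_n(\CC)$. Then $\DD\cap\GB$ is dense in $\GB$.
\end{theorem}

\begin{proof}
On the open set $\Omega:=\{A:\det(A-I_n)\neq0\}$ consider the Cayley transform
$$ c(A):=(A+I_n)(A-I_n)^{-1}=I_n+2(A-I_n)^{-1}. $$
The second expression shows that $c$ maps $\Omega$ continuously into itself,
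that $c(c(A))=A$, and that $c(\DD\cap\Omega)\subseteq\DD$. Moreover,
\begin{align*}
(A-I_n)^\star\big(c(A)^\star+c(A)\big)(A-I_n)
&=(A^\star+I_n)(A-I_n)+(A^\star-I_n)(A+I_n)\\
&=2(A^\star A-I_n),
\end{align*}
so $A\in\Omega$ lies in $\GB$ if and only if $c(A)\in\LB$.

Let $G\in\GB$. Multiplication by a scalar of modulus one preserves $\GB$ and
$\DD$, so we may assume $G\in\Omega$. Theorem~\ref{thm:JL} provides
$L_k\in\DD\cap\LB\cap\Omega$ with $L_k\to c(G)$. Then $c(L_k)\in\DD\cap\GB$ and
$c(L_k)\to G$.
\end{proof}

\subsection{The set $\NB$}

\begin{theorem}\label{thm:N}
Let $B=\pm B^H\in\Gl_n(\CC)$. Then $\DD\cap\NB$ is dense in $\NB$.
\end{theorem}

\begin{proof}
Let $\mathcal{C}$ be the closure of $\DD\cap\NB$. We first show that
\begin{equation}\label{equ:poly}
f(S)\in\mathcal{C}\qquad\text{for all } S\in\JB \text{ and } f\in\CC[x].
\end{equation}
By Theorem~\ref{thm:JL} and the continuity of $S\mapsto f(S)$, we may assume
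that $S$ has distinct eigenvalues $\lambda_1,\ldots,\lambda_n$. For
$\delta\in\CC$, the matrix $f(S)+\delta S$ is $B$-normal, because both it and
its adjoint are polynomials in $S$. Its eigenvalues
$f(\lambda_j)+\delta\lambda_j$ are distinct for all but finitely many $\delta$.
Letting $\delta\to0$ proves \eqref{equ:poly}.

Now let $N\in\NB$ and write $N=S+iK$ as in \eqref{equ:parts}. The matrices
$S,K\in\JB$ commute because $N$ and $N^\star$ do. So the complex subspace
$\VV:=\{A:AK=KA\}$ contains $S$, and it is closed under $^\star$ since
$K^\star=K$. By Lemma~\ref{lem:cyclic}(a), some $X\in\VV$ has a cyclic vector
$v$. Lemma~\ref{lem:parabola}, applied to
$$ p(A):=\det\big[\,v\;\;Av\;\;\cdots\;\;A^{n-1}v\,\big], $$
gives matrices $S_k\in\VV\cap\JB$ with $S_k\to S$, for each of which $v$ is
cyclic. As $S_k+iK$ commutes with $S_k$, it is a polynomial in $S_k$ by
Lemma~\ref{lem:cyclic}(b). It therefore lies in $\mathcal{C}$ by
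\eqref{equ:poly}, and so does the limit $N$.
\end{proof}

\section{Conclusions}
\label{s:conclusions}

For $B=\pm B^H\in\Gl_n(\CC)$, the matrices with $n$ distinct eigenvalues are
dense in each of $\JB$, $\LB$, $\GB$ and $\NB$. This contains the theorem of
\cite{CS}. The scalar product enters the proof only through the three rules
\eqref{equ:rules}, so Hermitian and skew-Hermitian $B$ of any size and inertia
are treated at once. The deepest result used is the existence of the ordinary
Jordan form.

\begin{thebibliography}{9}

\bibitem{CS}
R.~J. de la Cruz and P.~Saltenberger,
\emph{Density of diagonalizable matrices in sets of structured matrices defined
from indefinite scalar products}, arXiv:2007.00269 (2020). Numbering and
comparisons refer to this version.

\bibitem{CS2}
R.~J. de la Cruz and P.~Saltenberger,
\emph{Generic canonical forms for perplectic and symplectic normal matrices},
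arXiv:2006.16790 (2020).

\bibitem{GLR}
I.~Gohberg, P.~Lancaster and L.~Rodman,
\emph{Indefinite Linear Algebra and Applications}, Birkh\"auser, Basel, 2005.

\bibitem{Gur}
R.~M. Guralnick, \emph{A note on commuting pairs of matrices},
Linear and Multilinear Algebra 31 (1992), 71--75.

\bibitem{Har}
D.~J. Hartfiel, \emph{Dense sets of diagonalizable matrices},
Proc. Amer. Math. Soc. 123 (1995), 1669--1672.

\bibitem{MR}
C.~Mehl and L.~Rodman,
\emph{Classes of normal matrices in indefinite inner products},
Linear Algebra Appl. 336 (2001), 71--98.

\bibitem{MT}
T.~S. Motzkin and O.~Taussky, \emph{Pairs of matrices with property L. II},
Trans. Amer. Math. Soc. 80 (1955), 387--401.

\end{thebibliography}

\end{document}
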